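# Phased Vertiport Deployment: Build Orders for Every Budget and Demand Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** ***Problem definition:*** Vertiport networks are optimized for one budget and one demand forecast, but they are built gradually. This paper asks how much profit is lost when each phase must keep the vertiports of earlier phases. ***Academic/practical relevance:*** A flight needs two vertiports, and a pooled route needs a critical mass of passengers. We study a model with both features, equal site costs, and out-and-back flights. ***Methodology:*** We assemble build orders from static optima and compare each prefix with the best network of its size. ***Results:*** For known demand, one order is within a factor $3+2\sqrt2+o(1)$ of optimal as the budget $K$ grows. The same argument gives the factor $1+\sqrt2$ for incremental maximization of any monotone accountable objective, so the golden-ratio bound of $2.618$ is not optimal. When margins and waiting tolerances are comparable across markets, one order is within $O(\log^2K)$ at every budget and every demand level. This is tight, even with perfect foresight. For sites in the plane, the factor is $O(\log^2(1/\eta))$ against networks whose profit survives relative siting errors of $\eta$. ***Managerial implications:*** In this model, a growing budget costs a constant factor. Demand growth can cost more, because pooling changes which network is best.

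**Keywords:** urban aerial mobility • network expansion • incremental optimization

## 1. Introduction

An urban aerial mobility (UAM) operator will open a few vertiports and add others as capital and passengers arrive. The first sites are chosen when the market is smallest and least understood, and they stay in place for decades.

Wang, Jacquillat, and Vaze (2022) optimize a vertiport network jointly with operations and demand. Their model is static, and they set dynamic expansion aside as intractable. However, the eight networks in their Table 4, computed for increasingly receptive customers, are nested except for one replacement. They take this as a sign that deployment could proceed in phases.

This paper determines how far that observation can be guaranteed. We ask three questions. Can one build order stay competitive as the budget grows? Can it do so when the level of demand is unknown? Does geography help?

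The first contribution concerns a known market (Section 5). We construct an order whose first $K$ sites earn a constant fraction of the optimal profit, for every $K\ge2$. The main step is a rule for choosing which static optima to build and which to skip. This rule also improves the general theory of incremental maximization. Bernstein et al. (2022) proved a ratio of $(3+\sqrt5)/2\approx2.618$ for accountable objectives, and Disser et al. (2023) gave evidence that this is best possible. We obtain $1+\sqrt2\approx2.414$.

The second contribution is a tight bound for a growing market (Section 6). A small market favors a few busy routes, whereas a large one can support many thin routes between different sites. Under a regularity assumption on demand and margins, one order is within $O(\log^2K)$ of optimal at all demand levels at once. On some instances, every expansion plan loses this factor, even if the planner knows the future.

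The third contribution removes the dependence on network size. For sites in the plane, the loss is bounded by a function of the siting precision that the benchmark needs. This bound is also tight.

Two limits should be stated. Our model simplifies the operations in Wang et al. (2022), as Section 3 explains. We also leave the exact constant for accountable objectives open: it now lies between $2.246$ and $2.415$.

## 2. Literature Review

Vertiport location has mostly been studied as a static problem (Rath and Chow 2019, Wang et al. 2022). We take the pooling delay and the service-dependent demand from Wang et al. (2022), who build on He et al. (2017). The underlying economy of scale goes back to Mohring (1972).

Nested optima arise in the selection problem of Rhys (1970), through parametric minimum cuts (Gallo et al. 1989). That result covers only some budgets, and it does not allow sites to substitute for one another. Approximate nesting is well understood for medians (Mettu and Plaxton 2003, Chrobak et al. 2008, Lin et al. 2010), where each customer needs one facility.

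The closest work is Bernstein et al. (2022). They concatenate optimal solutions of geometrically increasing size and order each one so that its prefixes are valuable. Disser et al. (2023) characterize when a sequence of such phases is competitive and prove a lower bound of $2.246$. They also show that, for any fixed countable set of starting sizes, their greedy scaling rule cannot beat $2.618$. To our knowledge, $2.618$ has remained the best deterministic upper bound. We use the concatenation of the first paper and a form of the feasibility condition of the second. Our new step is Lemma 2, which selects the phases from a ladder that is geometric in value.

Our profit function has pairwise complementarities in the sense of Feige et al. (2015). Combining solutions across geometric scales, as Section 6 does, is a standard device (e.g., Kumar and Kleinberg 2006). The point specific to pooling is that critical mass limits the number of expensive scales, however widely demand ranges. The planar result uses the pair decomposition of Callahan and Kosaraju (1995).

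## 3. Background and Assumptions

A passenger travels by ground to a vertiport, waits to be pooled, flies, and finishes by ground. A busier route has shorter waits and so attracts more passengers. We keep this feedback and make the following assumptions.

- The budget counts vertiports. A site's cost includes its pads and its reserve aircraft.
- Service reliability is fixed, and vertiport throughput is not capped.
- The operator assigns each origin–destination market to at most one route.
- Flight, aircraft, and charging costs are proportional to passenger volume.
- Each flight is charged for an empty return.

Remarks 1 and 2 partly relax the assumptions on throughput and empty returns.

## 4. Phased Deployment Model

### 4.1. Static Operations

Let $\mathcal N$ be a finite set of candidate sites. A *route* is an ordered pair of distinct sites. There are finitely many markets. Market $q$ has size $\lambda D_q$, where $\lambda>0$ is the *demand level*.

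Each market has a set of eligible routes. For an eligible pair $(q,r)$, let $m_{qr}>0$ be the margin per passenger. Let $\sigma_{qr}(w)\in[0,1]$ be the attainable traffic share when the pooling wait is $w$. The function $\sigma_{qr}$ is continuous and nonincreasing. It incorporates fares, ground legs, and flying time.

A *plan* assigns markets to eligible routes and chooses volumes $y_q\ge0$. Let $\chi_r$ be the total volume on route $r$. The route is *used* if $\chi_r>0$. Its wait is then $\nu/\chi_r$, where $\nu>0$ is the mean number of passengers per flight minus one. Feasibility requires

$$y_q\le\lambda D_q\,\sigma_{qr}(\nu/\chi_r)\quad\text{for each market }q\text{ assigned to a used route }r.\tag{1}$$

The plan earns $\sum m_{qr}y_q$, summed over its assignments. Let $\Pi_\lambda(S)$ be the largest profit of a plan whose routes have both ends in $S$. The maximum exists because, for each assignment, the feasible volumes form a compact set. Put

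$$\mathrm{OPT}_\lambda(K)=\max_{|S|\le K}\Pi_\lambda(S).$$

### 4.2. Build Orders

A *build order* is a permutation of $\mathcal N$. We write $A_K$ for its first $K$ sites, where $K\le|\mathcal N|$. Operations may be reoptimized at any time, but sites cannot be moved.

For $p\in\{1,2\}$, call a monotone function $f:2^{\mathcal N}\to\mathbb R_+$ *$p$-accountable* if every $S$ with $|S|>p$ contains an element $i$ such that

$$f(S\setminus\{i\})\ge(1-p/|S|)\,f(S).$$

The case $p=1$ is the accountability of Bernstein et al. (2022). It includes monotone submodular and fractionally subadditive functions. Vertiport profit falls outside this class, because a single site earns nothing.

**Lemma 1.** *The function $\Pi_\lambda$ is 2-accountable. For any $p$-accountable $f$, every set $S$ of size $k\ge p$ can be ordered so that, for $p\le j\le k$, its first $j$ elements have value at least $\binom jp f(S)/\binom kp$.*

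## 5. Build Orders for a Known Market

### 5.1. General Principles

Throughout this section, $\rho=1+\sqrt2$ and $\mathrm{OPT}(K)=\max_{|S|\le K}f(S)$.

**Theorem 1.**

*(a) Every 1-accountable function has a build order such that, for all $K\ge1$,*
$$\mathrm{OPT}(K)\le(1+\sqrt2)\,f(A_K).$$

*(b) Every 2-accountable function, including $\Pi_\lambda$ for any fixed $\lambda$, has a build order such that, for all $K\ge2$,*
$$\mathrm{OPT}(K)\le(3+2\sqrt2)(1+\varepsilon_K)^2f(A_K),\qquad \varepsilon_K=\min\Big\{1,\frac{2\log_2K}{K-1}\Big\}.$$

The construction builds a sequence of static optima. Building too many of them wastes sites. Skipping too far ahead is also costly, because a large network may earn little in its early stages.

To balance these effects, define
$$u(\kappa)=\mathrm{OPT}(\kappa+p-1)^{1/p}.$$
Start with $\kappa_0=1$. Given $\kappa_n$, put $V_n=u(\kappa_n)$, and let $\kappa_{n+1}$ be the least $\kappa$ with $u(\kappa)>\rho V_n$. Stop at the index $N$ for which no such $\kappa$ exists. We call this sequence the *ladder*.

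### 5.2. Selecting the Phases

**Lemma 2.** *Let $\kappa_0,\dots,\kappa_N$ and $V_0,\dots,V_N$ be positive. Suppose that $V_{n+1}\ge\rho V_n$ and that $e_n=\kappa_n/V_n$ is nondecreasing. Then there are indices $0=n_1<\dots<n_m=N$ such that, with $t_i=\kappa_{n_1}+\dots+\kappa_{n_i}$,*
$$e_{n_{i+1}}+\frac{t_i}{V_{n_i}}\le\rho\,e_{n_i+1}\qquad(1\le i<m).\tag{2}$$

Condition (2) ensures that the network under construction becomes competitive before the last completed one ceases to be. The indices can be found by dynamic programming, storing the least feasible total for each last index.

Phase $i$ builds an optimal set of size $\kappa_{n_i}+p-1$, in the order given by Lemma 1. Sites that already exist are skipped. Any remaining sites go at the end.

**Remark 1.** The proof of Lemma 1 uses only the fact that deleting routes leaves the others feasible and their profits unchanged. Theorem 1(b) therefore also holds with upper limits on each vertiport's throughput or charging load.

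## 6. Build Orders for a Growing Market

Without pooling, profit would be proportional to $\lambda$, and the order from Theorem 1 would serve every demand level. With pooling, routes become viable at different levels.

**Assumption 1.** *There are constants $M\ge1$ and $0<w_0<w_1$ such that every eligible pair satisfies*
$$1\le m_{qr}\le M,\qquad \sigma_{qr}(w_0)\ge\tfrac12\sigma_{qr}(0),\qquad w\,\sigma_{qr}(w)\le\tfrac12w_0\,\sigma_{qr}(0)\ \text{ for }w\ge w_1.$$
*We write $H=Mw_1/w_0$.*

In words, margins are comparable, short waits are tolerated, and long waits drive passengers away. Logit demand with a common time sensitivity $b$ and shares at most $1-\delta$ satisfies
$$e^{-bw}\le\sigma_{qr}(w)/\sigma_{qr}(0)\le e^{-bw}/\delta.$$
It therefore meets the two conditions on shares, with $w_1/w_0$ depending only on $\delta$.

### 6.1. One Order for All Demand Levels

For $d\in\{1,2,\dots,\infty\}$, let $\mathrm{OPT}_\lambda(K;d)$ be the best profit with at most $K$ sites and at most $dK$ used routes. The case $d=\infty$ is the unrestricted optimum.

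**Theorem 2.** *Under Assumption 1, for each $d$ there is a build order such that*
$$\mathrm{OPT}_\lambda(K;d)\le C_H\log^2\!\big(2\min\{d,K\}\big)\,\Pi_\lambda(A_K)\qquad\text{for all }K\ge2\text{ and all }\lambda>0.$$
*The constant $C_H$ depends only on $H$.*

The bound does not depend on the number of candidate sites, the number of markets, or their sizes.

### 6.2. A Matching Lower Bound

**Theorem 3.** *Fix $\nu>0$ and a share curve $\sigma$ with $\sigma(0)>0$ that satisfies Assumption 1. There is $c>0$ with the following property. For every sufficiently large $K$, there is an instance with this curve, unit margins, and demand levels $\lambda_1<\dots<\lambda_L$ in which every set $S$ of at most $K$ sites satisfies*
$$\Pi_{\lambda_j}(S)\le\frac{\mathrm{OPT}_{\lambda_j}(K)}{c\log^2K}\quad\text{for some }j.$$
*All these optima are positive.*

Suppose demand passes through these levels while the budget stays at $K$. Each stage of an expansion plan is contained in its final network. Hence every plan loses the stated factor at some stage, even with perfect foresight.

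### 6.3. Sites in the Plane

Let $\mathcal N\subset\mathbb R^2$ and $0<\eta<1/2$. Call route $(i',j')$ a *neighbor* of $(i,j)$ if
$$\max\{\|i-i'\|,\|j-j'\|\}\le\eta\|i-j\|.$$
In the *$\eta$-robust model*, a market is eligible for a route only if it is eligible for all its neighbors. Its share and margin on that route are the minima over those neighbors. Let $\mathrm{OPT}^\eta_\lambda(K)$ be the optimum of this model. This benchmark receives no credit for profit that a small displacement would destroy.

**Theorem 4.** *Under Assumption 1, for each $\eta\in(0,1/2)$, every planar instance has a build order such that*
$$\mathrm{OPT}^\eta_\lambda(K)\le C'_H\log^2(1/\eta)\,\Pi_\lambda(A_K)\qquad\text{for all }K\ge2\text{ and all }\lambda>0.$$
*The constant $C'_H$ depends only on $H$. The order $\log^2(1/\eta)$ cannot be improved as $\eta\to0$.*

### 6.4. Arbitrary Growth

Markets may grow unevenly, and customers may become more receptive. Both changes raise the profit of every network. The next result covers them without Assumption 1, at the price of depending on the range of profits.

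**Proposition 1.** *Let $f_1\le f_2\le\cdots$ be 2-accountable functions, revealed one at a time with budgets $K_1\le K_2\le\cdots$. Suppose each stage's optimum lies in a known interval $[1,\Delta]$. Put $L=1+\lfloor\log_2\Delta\rfloor$ and assume $K_1\ge2L$. Then a policy that uses no forecast and removes no site is within a factor $9L^2$ of optimal at every stage. The order $\log^2\Delta$ cannot be improved, even with perfect foresight.*

## 7. Managerial Insights Toward Phased Deployment

**Budget growth and demand growth are different risks.** A growing budget costs a constant factor. Demand growth can cost more, because it can favor a succession of disjoint networks. In Theorem 3, the budget must be divided among about $\log K$ of them. Building a fraction $x$ of a network yields about a fraction $x^2$ of its routes, which explains the square.

**Precise siting is what makes this loss large.** Networks that tolerate a fixed relative displacement can be consolidated onto a number of routes proportional to the number of sites. Against such networks, the loss does not grow with the budget.

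**Fares must support the empty return.** The following remark shows why.

**Remark 2.** Suppose the empty return costs at most $\gamma m_{qr}$ per passenger. Optimized repositioning saves at most this charge, so each network then earns between $\Pi_\lambda(S)$ and $(1+\gamma)\Pi_\lambda(S)$. The upper bounds for $\Pi_\lambda$ therefore hold with an extra factor $1+\gamma$.

Some such condition is necessary. Take two sites that together earn 1. Add three sites with equal one-way markets around a triangle, whose fares exactly cover a loaded flight and an empty return. Any two of these three sites earn nothing, whereas all three avoid empty flights and earn an arbitrarily large $U$. A finite ratio at $K=2$ requires building the first pair, which gives ratio $U$ at $K=3$.

## 8. Conclusion

In a pooled network model with out-and-back flights, phased deployment costs a constant factor when demand is known. Under Assumption 1, the worst-case cost over all demand levels is $\Theta(\log^2K)$. Against robust planar networks, it is $\Theta(\log^2(1/\eta))$. The phase-selection lemma also shows that the golden-ratio bound for incremental maximization is not optimal.

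These are worst-case results, and the constants in Section 6 are not optimized. The constructions call a static solver, so they make no claim of polynomial running time. The exact constants in Theorem 1 remain open, as does the extension to endogenous reliability and capacity.

## Appendix

### EC.1. Proofs for Sections 4 and 5

#### EC.1.1. Proof of Lemma 1

Monotonicity is immediate. Take an optimal plan on $S$ and charge each route's profit to both of its ends. Some site is charged at most $2\Pi_\lambda(S)/|S|$. Delete this site and its routes. The other routes keep their volumes and waits, so (1) still holds. This proves 2-accountability.

For the second claim, remove elements one at a time as in the definition, and reverse the order of removal. The first $j$ elements retain at least the fraction
$$\prod_{h=j+1}^k\Big(1-\frac ph\Big)=\binom jp\Big/\binom kp.\qquad\square$$

#### EC.1.2. Proof of Lemma 2

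We use the identities $\rho-1=\sqrt2$ and $1/\rho=\rho-2=\sqrt2-1$.

Call an increasing index sequence that starts at 0 and satisfies (2) a *chain*. If a chain ends at $n$ with total size $t$, its *load* is $s=t/V_n$. By (2), it can be extended to $j>n$ whenever
$$e_j\le\rho e_{n+1}-s.$$
The extended chain has load at most $e_j+s\rho^{\,n-j}$.

Suppose that no chain ends at $N$. Then $N\ge1$. Call a chain ending at $n$ *light* if its load is at most $e_{n+1}$. The chain $(0)$ has load $e_0$, so it is light.

Choose a light chain whose last index $n$ is as large as possible, and put $b=e_{n+1}$. This chain extends to every $j>n$ with $e_j\le\sqrt2\,b$. By maximality,

$$\text{every chain ending at }j>n\text{ has }j<N\text{ and load greater than }e_{j+1}.\tag{3}$$

Put $\theta=1/(2\rho)$, so that $\theta\ge\rho^{-2}$ and $1+\theta=\rho/2$. Call an index $j$ *cheap* if some chain ends at $j$ with load at most $(1+\theta)e_j$.

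*Step 1: $n+2$ is cheap.* Extend the light chain to $n+1$. The new load is at most $b+b/\rho=\sqrt2\,b$. By (3), the index $n+2$ exists and $e_{n+2}<\sqrt2\,b$.

The light chain therefore also extends directly to $n+2$, with load at most $e_{n+2}+b/\rho^2$. Thus $n+2$ is cheap. By (3) again, $n+3$ exists and
$$e_{n+3}<e_{n+2}+b/\rho^2.\tag{4}$$

*Step 2: $n+3$ is cheap.* If $e_{n+3}\le\sqrt2\,b$, extend the light chain directly. The load is at most $e_{n+3}+b/\rho^3$, as required.

Otherwise, use the chain ending at $n+1$ from Step 1. By (4),
$$\rho e_{n+2}-\sqrt2\,b>e_{n+3}+\sqrt2\,e_{n+3}-(2\sqrt2-1)b>e_{n+3}+(3-2\sqrt2)b>e_{n+3}.$$
So that chain extends to $n+3$. Its load is at most $e_{n+3}+\sqrt2\,b/\rho^2\le(1+\theta)e_{n+3}$.

*Step 3: if $j\ge n+2$ and both $j$ and $j+1$ are cheap, then $j+2$ is cheap.* By (3), the index $j+2$ exists and $e_{j+2}<(\rho/2)e_{j+1}$. A cheap chain ending at $j$ has load $s\le(\rho/2)e_j$. Hence
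$$\rho e_{j+1}-s\ge(\rho/2)e_{j+1}>e_{j+2}.$$
That chain extends to $j+2$, with load at most
$$e_{j+2}+\frac{(\rho/2)e_j}{\rho^2}=e_{j+2}+\theta e_j\le(1+\theta)e_{j+2}.$$

By induction, there are arbitrarily large indices. This contradicts the finiteness of $N$. $\square$

#### EC.1.3. Proof of Theorem 1

Order an optimal set of size $\kappa+p-1$ as in Lemma 1. For $0\le j\le\kappa$, its first $j+p-1$ elements have value at least
$$\big(j\,u(\kappa)/\kappa\big)^p.\tag{5}$$
For $p=2$, this uses $j(j+1)/(\kappa(\kappa+1))\ge(j/\kappa)^2$. In particular, $u(\kappa)/\kappa$ is nonincreasing.

If $u(1)=0$, then $f\equiv0$ and there is nothing to prove. Otherwise, the ladder satisfies the hypotheses of Lemma 2. We claim that, for $i<m$ and every $t\ge t_i$ in the domain of $u$,
$$\max\Big\{V_{n_i},\ \frac{t-t_i}{e_{n_{i+1}}}\Big\}\ge\frac{u(t)}\rho.\tag{6}$$

If $t<\kappa_{n_i+1}$, then $u(t)\le\rho V_{n_i}$ by the definition of the ladder. Otherwise, put $e'=e_{n_i+1}$, so that $u(t)\le t/e'$. By (2),
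$$\rho e'\Big(1-\frac{t_i}t\Big)\ge\rho e'-\frac{\rho\,t_i}{V_{n_i+1}}\ge\rho e'-\frac{t_i}{V_{n_i}}\ge e_{n_{i+1}}.$$
Hence $(t-t_i)/e_{n_{i+1}}\ge t/(\rho e')\ge u(t)/\rho$, which proves (6).

We analyze the concatenation of the phases with repeated sites included. Removing repetitions only enlarges each prefix. The first phase is optimal for $K=p$. Once the last phase is complete, the value is at least $V_N^p$, and every optimum is at most $(\rho V_N)^p$.

It remains to treat the case in which entry $K$ belongs to phase $i+1$, with $1\le i<m$.

For $p=1$, apply (5) and (6) with $t=K$. This proves (a).

For $p=2$, put $t=K-i-1$. The first $i$ phases occupy $t_i+i$ entries, so $t-t_i+1\ge1$ entries of the current phase are present. By (5) and (6), $\sqrt{f(A_K)}\ge u(t)/\rho$. Moreover,
$$\sqrt{\mathrm{OPT}(K)}=u(t+i)\le(1+i/t)\,u(t).$$
Since $\kappa_{n+1}\ge\rho\kappa_n$, we have $t\ge t_i\ge2^i-1\ge i$. Therefore $i\le\log_2K$ and $K-1=t+i\le2t$. These bounds give $i/t\le\varepsilon_K$, which proves (b). $\square$

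### EC.2. Proofs for Section 6

#### EC.2.1. Proof of Theorem 2

It suffices to treat an arbitrary finite set $\Lambda$ of demand levels. Indeed, there are finitely many orders. If each failed at some level, those levels would form a finite set on which all orders fail.

*Step 1: three operations on plans.*

(i) If $\lambda'\ge\lambda$, multiplying all volumes by $\lambda'/\lambda$ shortens every wait and gives a feasible plan at $\lambda'$. Thus $\Pi_\lambda(S)/\lambda$ is nondecreasing in $\lambda$. The same holds under a cap on routes.

(ii) Suppose a used route has wait $w\ge w_1$. Multiply its volumes by $w/w_0>1$. Its wait becomes $w_0$, and Assumption 1 gives
$$\frac w{w_0}\,y_q\le\tfrac12\lambda D_q\sigma_{qr}(0)\le\lambda D_q\sigma_{qr}(w_0).$$
The new plan is feasible and more profitable. So in an optimal plan, with or without caps on sites and routes, every used route has volume and profit greater than $\nu/w_1$.

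(iii) Take a plan at $\lambda$ and any $\lambda'>0$. Multiply its volumes by $\lambda'/(2\lambda)$, and delete the routes whose new volume is below $\nu/w_0$. The remaining waits are at most $w_0$, and the new volumes are at most $\lambda'D_q\sigma_{qr}(0)/2$. The result is therefore feasible at $\lambda'$. Each deletion loses at most $M\nu/w_0$.

Let $\lambda P(\lambda)$ be the optimal profit under a cap on sites and a cap of $R$ routes. Operation (iii) gives
$$P(\lambda)\le2P(\lambda')+\frac{2RM\nu}{w_0\lambda'}\qquad\text{for all }\lambda,\lambda'>0.\tag{7}$$

*Step 2: one budget.* Put $d_k=\min\{d,k\}$ and $L_k=5+\log_4(d_kH)$. Fix a power of two $k_0\ge8$, depending only on $H$, such that $k\ge24(5+\log_4(kH))$ for all $k\ge k_0$. For $k\ge k_0$, we construct a set $T_k$ with
$$|T_k|\le k/4,\qquad \mathrm{OPT}_\lambda(k;d)\le576L_k^2\,\Pi_\lambda(T_k)\quad(\lambda\in\Lambda).\tag{8}$$

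Let $P(\lambda)=\mathrm{OPT}_\lambda(k;d)/\lambda$, so that (7) holds with $R=d_kk$. If $P$ vanishes on $\Lambda$, take $T_k=\emptyset$.

Otherwise, let $\lambda_1$ be the least level in $\Lambda$ with $P(\lambda_1)>0$. Let $\lambda_{j+1}$ be the least level in $\Lambda$ with $P(\lambda_{j+1})>4P(\lambda_j)$, as long as one exists. Fix an optimal plan at each $\lambda_j$, and put
$$s_j=\lambda_jP(\lambda_j)\,w_1/\nu.$$
These numbers have three properties:

- Plan $j$ uses at most $s_j$ routes, by (ii).
- They satisfy $s_{j+1}>4s_j$.
- If $\lambda_{j+1}$ exists, then $s_j<d_kkH$. This follows from (7) with $\lambda=\lambda_{j+1}$ and $\lambda'=\lambda_j$.

For each $j$ with $s_j\le k/32$, put all sites used by plan $j$ into $T_k$. Together these number at most $2\cdot\frac43\cdot\frac k{32}=\frac k{12}$.

At most $2+\log_4(32d_kH)\le L_k$ indices remain. For each of them, order the sites of plan $j$ by Lemma 1, applied to $\Pi_{\lambda_j}$. Add the first $\lceil k/(12L_k)\rceil+1$ sites to $T_k$, or all of them if there are fewer. These sites earn at least $\lambda_jP(\lambda_j)/(144L_k^2)$ at level $\lambda_j$. This adds at most $k/12+2L_k\le k/6$ sites in total, so $|T_k|\le k/4$.

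Now take $\lambda\in\Lambda$ with $P(\lambda)>0$, and let $j$ be the last index with $\lambda_j\le\lambda$. By (i),
$$\frac{\Pi_\lambda(T_k)}\lambda\ge\frac{\Pi_{\lambda_j}(T_k)}{\lambda_j}\ge\frac{P(\lambda_j)}{144L_k^2}\ge\frac{P(\lambda)}{576L_k^2}.$$
This proves (8).

*Step 3: the first route.* Let $\lambda Q(\lambda)$ be the best single-route profit. If $Q$ vanishes on $\Lambda$, so do all optima, and any order works.

Otherwise, let $\lambda_*$ be the least level in $\Lambda$ with $Q(\lambda_*)>0$, and let $T_*$ consist of the two ends of an optimal route at that level. By (ii), $\lambda_*Q(\lambda_*)>\nu/w_1$. Then (7) with $R=1$ gives $Q(\lambda)\le(2+2H)Q(\lambda_*)$. A network of $K$ sites has fewer than $K^2$ routes. Using (i) for $\lambda\ge\lambda_*$, we obtain
$$\mathrm{OPT}_\lambda(K)\le(2+2H)K^2\,\Pi_\lambda(T_*)\qquad(\lambda\in\Lambda).\tag{9}$$

*Step 4: the order.* List $T_*,T_{k_0},T_{2k_0},T_{4k_0},\dots$, stopping once the subscript reaches at least $|\mathcal N|$. Skip repeated sites and append the remaining ones.

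Given $K$, let $k$ be the power of two with $K\le k<2K$. If $k<k_0$, then (9) gives a bound depending only on $H$. Otherwise, the list up to and including $T_k$ has length at most
$$2+\frac{2k-k_0}4\le\frac k2<K.$$
Hence $T_k\subseteq A_K$. Since $d_k\le2\min\{d,K\}$, inequality (8) gives
$$\mathrm{OPT}_\lambda(K;d)\le576\big(6+\log_4(H\min\{d,K\})\big)^2\,\Pi_\lambda(A_K).\qquad\square$$

#### EC.2.2. Proof of Theorem 3

*Step 1: a single route.* Each market will be eligible for one route, and each route will have at most one market. Put
$$z_*=\frac{2\nu}{w_0\sigma(0)},\qquad \beta=\frac{2w_1}{w_0}.$$
A route whose market has size $z$ earns at most $z\sigma(0)$. If $z\ge z_*$, it can earn $z\sigma(0)/2$, because that volume gives a wait of at most $w_0$. If $z\le z_*/\beta$, its volume cannot exceed $\nu/w_1$, so it earns nothing by operation (ii) above.

*Step 2: the instance.* Let
$$L=\Big\lfloor\frac{\log K}{2\log(4\beta)}\Big\rfloor,\qquad p_j=(4\beta)^{j-L}\ge K^{-1/2}\quad(1\le j\le L).$$
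For large $K$, there is a directed graph $G_j$ on $K$ vertices with two properties:

- It has at least $p_jK^2/4$ arcs.
- Every set of $a$ vertices spans at most $6(p_ja^2+a\log_2K)$ arcs.

To see this, include each arc independently with probability $p_j$. The first property holds with probability tending to one, by Chebyshev's inequality. For the second, a binomial variable $X$ satisfies $\Pr(X\ge x)\le2^{-x}$ whenever $x\ge6\,\mathbb EX$ (Mitzenmacher and Upfal 2005, Theorem 4.4). The total failure probability is thus at most $\sum_{a\ge1}K^aK^{-6a}=o(1)$.

Take the disjoint union of $G_1,\dots,G_L$. Give each arc of $G_j$ a market with $D_q=\beta^{-j}$, and set $\lambda_j=z_*\beta^j$. At level $\lambda_j$, the graphs $G_i$ with $i>j$ earn nothing. Building all of $G_j$ shows that
$$\mathrm{OPT}_{\lambda_j}(K)\ge\lambda_j\sigma(0)\,\beta^{-j}p_jK^2/8.\tag{10}$$

*Step 3: no set serves all levels.* Let $S$ contain $x_iK$ vertices of $G_i$, where $\sum_ix_i\le1$. Put $\delta=K^{-1/2}\log_2K$. Then $S$ spans at most $6p_iK^2(x_i^2+\delta)$ arcs of $G_i$. Since $\beta^{-i}p_i$ is proportional to $4^i$, inequality (10) gives
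$$\frac{\Pi_{\lambda_j}(S)}{\mathrm{OPT}_{\lambda_j}(K)}\le48\sum_{i\le j}4^{i-j}(x_i^2+\delta)\le48\Big(\sum_{i\le j}2^{i-j}x_i\Big)^2+64\delta.$$
The $L$ sums in parentheses add up to at most 2, so one of them is at most $2/L$. For that $j$, the ratio is at most $192/L^2+64\delta=O(1/\log^2K)$. $\square$

#### EC.2.3. Proof of Theorem 4

We use the following result of Callahan and Kosaraju (1995). For any $K$ points in the plane, there is a family of $O(K/\eta^2)$ pairs $\{X,Y\}$ of disjoint nonempty subsets with two properties:

- Any two distinct points lie on opposite sides of exactly one pair.
- Each pair satisfies $\max\{\operatorname{diam}X,\operatorname{diam}Y\}\le\eta\operatorname{dist}(X,Y)$.

Apply this to the sites of an optimal $\eta$-robust plan. For each pair, choose $x\in X$ and $y\in Y$. Move every market flown from $X$ to $Y$ onto route $(x,y)$, and every market flown from $Y$ to $X$ onto route $(y,x)$. Keep all volumes unchanged.

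Each market moves to a neighbor of its old route, and its wait does not increase. The new plan is therefore feasible in the original model and earns at least as much. Hence
$$\mathrm{OPT}^\eta_\lambda(K)\le\mathrm{OPT}_\lambda(K;d)$$
for some $d=O(\eta^{-2})$ that does not depend on $K$ or $\lambda$. Theorem 2 gives the upper bound.

For the lower bound, take the instance of Theorem 3 with $K=\lfloor1/\eta\rfloor$. Place its $LK$ sites on a square grid with unit spacing. The diameter is $O(\sqrt{K\log K})$, which is below $1/\eta$ for small $\eta$. Each route is then its own only neighbor, so $\mathrm{OPT}^\eta_\lambda=\mathrm{OPT}_\lambda$. Apply Theorem 3 to $A_K$. $\square$

#### EC.2.4. Proof of Proposition 1

The stage optima are nondecreasing, and they lie in at most $L$ intervals of the form $[2^\ell,2^{\ell+1})$. Suppose the optimum first enters such an interval at stage $\tau$. Order an optimal set by Lemma 1, and build its first $h=\lfloor K_\tau/L\rfloor\ge2$ sites.

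By any stage there have been at most $L$ such additions, each using at most $1/L$ of the current budget. The policy is therefore feasible.

Since $K_\tau<L(h+1)$, the added sites earn at least the fraction
$$\frac{h(h-1)}{L^2(h+1)^2}\ge\frac2{9L^2}$$
of the optimum at stage $\tau$. Their profit never falls, and the optimum less than doubles before the next addition. This gives the factor $9L^2$.

For the lower bound, use the instance of Theorem 3 with constant budget $K$. By (10) and the bound $\mathrm{OPT}_\lambda(K)\le\lambda\sigma(0)K^2$, its optima differ by a factor at most polynomial in $K$. After rescaling profits, $\log\Delta=O(\log K)$, and the budget condition holds for large $K$. Every expansion plan loses $\Omega(\log^2K)=\Omega(\log^2\Delta)$. $\square$
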